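# MEMORY AND THE OPTIMAL EXPONENT OF SEQUENTIAL DENSITY ESTIMATORS UNDER ANISOTROPY OF UNKNOWN ORIENTATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that $X_1,X_2,\dots$ are independent observations from a density $f$ on $R^p$, and that the value $f(x)$ at one given point is wanted. Wolverton and Wagner [19] and Yamato [20] estimated it by the recursion

$$(\mathrm F)\qquad f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac{a}{nh_n^p}K\Big(\frac{x-X_n}{h_n}\Big)$$

with $a=1$. Isogai [11] allowed $\frac12<a\le1$, obtained a mean square rate under a local Lipschitz condition, and chose $a$ to reduce the variance. Hall and Patil [9] and Mokkadem, Pelletier and Slaoui [13] found that such recursions lose a constant factor against the ordinary kernel estimator. Behind these comparisons lies a general question: how much accuracy must be lost by not keeping the sample, if every updating rule is allowed?

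We answer this question, up to logarithmic factors, for the case in which the window must be oriented from the data. Let $p\ge2$, and let $f$ have Hölder smoothness $\beta_1\le\dots\le\beta_p$ along unknown orthogonal axes. Let $R_n(M,J)$ be the minimax root mean square error at $x$ among procedures which read the sample $J$ times and hold $M$ bits. Call a window with semi-axes $u_1\le\dots\le u_p$ *$m$-admissible* if it satisfies at least one of

$$(\mathrm{H1})\quad (u_p/u_1)^{p-1}\le m,\qquad\qquad(\mathrm{H2})\quad nu_p^p\le m .$$

Put

$$\delta_n(m)=\inf\,\max\{u_1^{\beta_1},\dots,u_p^{\beta_p},(nu_1\cdots u_p)^{-1/2}\},$$

where the infimum is over $m$-admissible windows with $u_p\le1$. We shall prove, for large $n$, that

$$R_n(M,J)\ge c(\log n)^{-8}\delta_n(JM)\qquad\text{for all }M,J\ge1,$$

$$R_n(M,1)\le C(\log n)^{2p+5}\delta_n(M)\qquad\text{if }M\ge(\log n)^{4p+6}.$$

For such $M$, these bounds give the exact exponent of convergence in every dimension and for every $\beta$, as long as $J=n^{o(1)}$. For $p=2$ we match the lower bound, up to logarithms, for every $J$. We do not determine the powers of $\log n$, nor the rate for $p\ge3$ with polynomially many passes.

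The loss is therefore a power of $n$ whenever $\beta_1<\beta_p$ and $JM=n^{o(1)}$. No such procedure improves on the exponent $\beta_1/(2\beta_1+p)$, which (F) already attains with a scalar bandwidth. With the whole sample at hand the exponent is $1/(2+\sum\beta_i^{-1})$.

Without a memory constraint, unknown orientation has been studied by Goldenshluger and Lepski [6], Lepski and Rebelles [12] and Serdyukova [16], and the prices found there are logarithmic. Quan and Lin [14] determined the memory needed to estimate a whole curve in one pass. Trade-offs between memory and sample size in growing dimension are due to Shamir [17], Raz [15], Dagan and Shamir [3], Dudeja and Hsu [4] and Garg et al. [5], among others. In our problem the dimension is fixed and the answer occupies only $O(\log n)$ bits. The closest general lower bound is that of [3]. It covers $k$ pairwise uncorrelated alternatives whose likelihood ratios are within about $k^{-3}$ of one. Our alternatives are correlated and not so weak, so a different argument is needed.

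Section 2 contains the definitions and four lemmas. In section 3 we prove a general lower bound for tests with limited memory and apply it to densities. In section 4 we construct the estimators and compute the exponent.

## 2. Preliminaries and auxiliary results.

We take $x=0$ and $p\ge 2$, write $\ell=\log n$, and fix an integer $\bar\beta\ge\beta_p$. The positive constants $C,c$ may change from line to line. They depend only on $p,\beta,\bar\beta,L$, and they are absolute in Lemma 2.6 and Theorem 3.1. We always assume that $n$ exceeds a threshold with the same dependence.

DEFINITION 2.1. Let $0<\beta_1\le\dots\le\beta_p<\infty$ and $L>0$, and let $r_i$ be the largest integer smaller than $\beta_i$. The class $\mathcal F(\beta,L)$ consists of the densities $f\le L$ for which there is an orthonormal basis $e_1,\dots,e_p$ with the following property. For all $y$ and $i$, the function $t\mapsto f(y+te_i)$ has an $r_i$-th derivative which is Hölder continuous of order $\beta_i-r_i$ with constant $L$.

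DEFINITION 2.2. An *$(M,J)$-procedure* has states in a set of $2^M$ elements. It starts from a fixed state $W^1_0$ and computes

$$W^j_s=\Psi^j_s(W^j_{s-1},X_s),\qquad W^{j+1}_0=W^j_n\qquad(1\le s\le n,\ 1\le j\le J).$$

Its output $T$ is a function of $W_n^J$. All maps are arbitrary measurable maps. They may depend on $n$ and on an independent random seed, which is not charged to the memory. We put

$$R_n(M,J)=\inf_T\sup_{f\in\mathcal F(\beta,L)}\big(\mathbb E_f(T-f(0))^2\big)^{1/2}.$$

For $0<\delta\le1$ and $m\ge1$ let

$$(2.0.1)\qquad w_i=\delta^{1/\beta_i},\qquad V(r)=\prod_{i=1}^p\min(w_i,r),\qquad \rho=\max\{w_1m^{1/(p-1)},(m/n)^{1/p}\},$$

and let $\Phi_m(\delta)=n\delta^2V(\rho)$.

LEMMA 2.3. *The function $\Phi_m(\delta)/\delta^2$ is nondecreasing, and $\delta_n(m)\in[n^{-1/2},1]$ is the root of $\Phi_m(\delta)=1$. The infimum defining it is attained at $u_i=\min(w_i,\rho)$. Moreover $\delta_n(m)=\delta_n(n)$ for $m\ge n$, and*

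$$(2.3.1)\qquad \delta_n(m/t)\le t^{1/2}\delta_n(m)\qquad(1\le t\le m).$$

PROOF. Both $w_i$ and $\rho$ are nondecreasing in $\delta$. Also $\Phi_m(\delta)\le n\delta^2$, with equality at $\delta=1$. So there is a unique root, and it lies in the stated interval.

An admissible window for which the maximum is at most $\delta$ has $u_i\le\min(w_i,\rho)$, and hence $\Phi_m(\delta)\ge1$. Conversely, $u_i=\min(w_i,\rho)$ is admissible. If $m\ge n$, then $\rho\ge1\ge w_p$. Finally $\Phi_{m/t}\ge\Phi_m/t$, since only $p-1$ factors of $V(\rho)$ can change. This gives (2.3.1).

For a positive definite matrix $H$, let $\varphi_H$ be the centered normal density with covariance $H$. The *semi-axes* of $H$ are the square roots of its eigenvalues. With $N=p\bar\beta$, put

$$K_H=\sum_{j=1}^N(-1)^{j-1}\binom Nj\varphi_{jH}.$$

Its Fourier transform is $1-(1-e^{-\xi^TH\xi/2})^N$. Thus $K_H$ has integral one, its moments of orders $1,\dots,2N-1$ vanish, and $\|K_H\|_1\le2^N$.

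LEMMA 2.4. *Let $f\in\mathcal F(\beta,L)$ have axes $e_i$, and let $H\le C\sum u_i^2e_ie_i^T$. Then $\|K_H*f-f\|_\infty\le C\max_iu_i^{\beta_i}$.*

PROOF. Put $\omega=\max u_i^{\beta_i}$ and $F(z)=f(\sum u_iz_ie_i)$. Along the $i$-th coordinate, $F$ differs from its Taylor polynomial of degree $r_i$ by at most $C\omega|t|^{\beta_i}$. Let $k$ be the one-dimensional kernel $K_1$, and let $F_0$ be $F$ convolved with $k$ in every coordinate. Then $\|F-F_0\|_\infty\le C\omega$.

A multi-index $\alpha$ of order $2N$ has some $\alpha_i>r_i$, and $k^{(\alpha_i)}$ is orthogonal to polynomials of degree $r_i$. Hence $\|\partial^\alpha F_0\|_\infty\le C\omega$. In the coordinates $z$, the kernel becomes $K_{H'}$ with $H'\le CI$. Taylor's formula gives $\|K_{H'}*F_0-F_0\|_\infty\le C\omega$, and the lemma follows.

We shall follow a likelihood ratio along the sample and cut it off at the level 2. Truncations of a related kind appear in Raz [15]. The next lemma bounds the mass which is lost. A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\{1,\dots,n\}$.

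LEMMA 2.5. *Let $U_0,\dots,U_n$ be a finite Markov chain, write $\mathbb E_t=\mathbb E[\,\cdot\mid U_t]$, and let $\xi_t$ be a function of $U_t$. Define*

$$D_0=1,\qquad D_t=\min\{2,\ \mathbb E_tD_{t-1}+\xi_t\}.$$

*For a dyadic interval $I$ with last point $e$, put $A_I=\mathbb E_e\sum_{s\in I}\xi_s$. If $0<\eta\le(1+\log_2n)^{-1}$, then*

$$(2.5.1)\qquad \mathbb ED_n\ge1+\sum_{t=1}^n\mathbb E\xi_t-\sum_I\mathbb E(A_I-\eta)_+ .$$

PROOF. By the Markov property, $\mathbb E_{t'}\mathbb E_tY=\mathbb E_{t'}Y$ if $Y$ is a function of $U_s$ and $s\le t\le t'$.

Define $\alpha_I=\min(\eta,\alpha'_I)$ by induction on the length of $I$. Here $\alpha'_{\{s\}}=\xi_s$, and $\alpha'_I=\mathbb E_e\alpha_{I_-}+\alpha_{I_+}$ if $I$ has left and right halves $I_-,I_+$. By induction $\alpha_I\le\alpha_I'\le A_I$, so that

$$(2.5.2)\qquad 0\le\alpha'_I-\alpha_I\le(A_I-\eta)_+.$$

Let $D'_t=1+\sum\mathbb E_t\alpha_I$, where the sum is over the maximal dyadic subintervals of $\{1,\dots,t\}$. Then $D_t'\le2$. In passing from $t-1$ to $t$, one adds $\{t\}$ and carries out the mergers which produce the dyadic intervals ending at $t$. Therefore

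$$D'_t=\mathbb E_tD'_{t-1}+\xi_t-k'_t,\qquad k_t'=\sum_{I\text{ ending at }t}(\alpha'_I-\alpha_I).$$

Write likewise $D_t=\mathbb E_tD_{t-1}+\xi_t-k_t$ with $k_t\ge0$. Where $k_t>0$ we have $D_t=2\ge D_t'$. Hence

$$(D_t-D'_t)_++k_t=(D_t-D_t'+k_t)_+\le\mathbb E_t(D_{t-1}-D'_{t-1})_++k'_t .$$

Taking expectations and summing gives $\sum\mathbb Ek_t\le\sum\mathbb Ek'_t$. Together with (2.5.2), this proves (2.5.1).

We now describe the general testing problem. Let $P$ be a probability with positive masses on a set $\mathcal X$ of at most $e^{\ell^2}$ points. We write $P(\zeta)$ for the integral of $\zeta$. Let $P_\theta=(1+g_\theta)P$ be probabilities and $B_\theta\subset\mathcal X$ be sets, both depending measurably on a parameter $\theta$ with law $\pi$. For $1\le m\le n$ and $\delta>0$, put

$$\varepsilon=\ell^{-14},\qquad q=\frac{\varepsilon}{m\delta^2},\qquad\lambda=\frac1{m\ell^6}.$$

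We impose three conditions:

$$(\mathrm{G1})\qquad |g_\theta|\le\delta1_{B_\theta}\quad\text{and}\quad\delta^2\le\varepsilon,$$

$$(\mathrm{G2})\qquad \int P(g_\theta\zeta)^2d\pi\le\frac{\varepsilon}{nm}P(\zeta^2)\quad\text{for all functions }\zeta,$$

$$(\mathrm{G3})\qquad \int P(E\cap B_\theta)\,1\{P(E\cap B_\theta)\ge qP(E)\}\,d\pi\le\frac{\varepsilon}{n\delta^2}\quad\text{for all }E\subset\mathcal X .$$

Informally, (G2) says that $m$ running averages do not suffice. Condition (G3) says that it does not suffice to store $m$ observations from a set $E$.

LEMMA 2.6. *Assume (G1)–(G3). Let $Y_s$ be adapted to a filtration $(\mathcal G_s)$ and take values in $\mathcal X\cup\{*\}$, with $\Pr(Y_s=y\mid\mathcal G_{s-1})\le2P(\{y\})$ for $y\in\mathcal X$. Functions on $\mathcal X$ are set to zero at $*$. Let $c_s(\theta)\in[0,1]$ be $\mathcal G_{s-1}$-measurable and measurable in $\theta$, and let $I\subset\{1,\dots,n\}$ be nonempty. For a measurable set $S$ of parameters put*

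$$\nu_S=\frac{\pi|_S}{\pi(S)+|I|/n},\qquad F_s(y)=\int c_s(\theta)g_\theta(y)\,d\nu_S,\qquad r(y)=\nu_S\{\theta:y\in B_\theta\}.$$

*Then*

$$(2.6.1)\qquad \sum_{s\in I}P(F_s^2)\le\varepsilon/m .$$

*Moreover, with probability at least $1-n^{-3}$, simultaneously for all $S$,*

$$(2.6.2)\qquad \sum_{s\in I}|F_s(Y_s)|\,1\{|F_s(Y_s)|>\lambda\}+\delta^2\sum_{s\in I}r(Y_s)\,1\{r(Y_s)>16q\}\le C\ell^{-3}.$$

PROOF. The density $d\nu_S/d\pi$ and its squared $L^2(\pi)$ norm are both at most $n/|I|$. So (2.6.1) follows from (G2) by duality.

For $E=\{r>t\}$, condition (G3) gives

$$tP(E)\le\int P(E\cap B_\theta)\,d\nu_S\le qP(E)+\frac{\varepsilon}{|I|\delta^2}.$$

Thus

$$(2.6.3)\qquad |I|\,P(r>t)\le\frac{2\varepsilon}{\delta^2t}\qquad(t\ge2q).$$

We next count large values by Maurey's sampling method, in the manner of Haviv and Regev [10]. Let $\zeta_s(\theta,y)$ be either $c_s(\theta)g_\theta(y)/\delta$ or $1_{B_\theta}(y)$, and put $\bar\zeta_s=\int\zeta_s\,d\nu_S$. Fix $0<t\le u\le1$. We claim that with probability at least $1-n^{-4}$, for all $S$,

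$$(2.6.4)\qquad \#\{s\in I:|\bar\zeta_s(Y_s)|>t,\ r(Y_s)\le u\}\le C\sum_{s\in I}P(|\bar\zeta_s|>t/4)+C\ell^2u/t^2 .$$

Add a parameter $o$ with $\zeta_s(o,\cdot)=0$ and $B_o=\emptyset$. Complete $\nu_S$ to a probability $\tilde\nu$ by a mass at $o$. Let $\tilde\pi$ be the average of $\pi$ and the unit mass at $o$, so that $\tilde\nu\le2n\tilde\pi$. Take $k=\lceil C_0\ell u/t^2\rceil$ with a large constant $C_0$. For $\theta_1,\dots,\theta_k$ define

$$E_s=\Big\{y\in\mathcal X:\ \Big|\frac1k\sum_i\zeta_s(\theta_i,y)\Big|>\frac t2,\quad\frac1k\sum_i1_{B_{\theta_i}}(y)\le2u\Big\}.$$

Draw the $\theta_i$ independently from $\tilde\nu$. Both summands then have variance at most $r(y)$, and we have two estimates.

- If $|\bar\zeta_s(y)|>t$ and $r(y)\le u$, then $y\in E_s$ with probability at least $1/2$, by Chebyshev's inequality.
- If $|\bar\zeta_s(y)|\le t/4$, then $y\in E_s$ with probability at most $1/n$. Use Bernstein's inequality for the first average when $r(y)\le4u$, and the binomial lower tail for the second when $r(y)>4u$.

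Let $\Xi=\sum_{s\in I}(1\{Y_s\in E_s\}-4P(E_s))$. For fixed $\theta_1,\dots,\theta_k$ the sets $E_s$ are predictable, so $\mathbb Ee^\Xi\le1$. Hence $\int e^\Xi d\tilde\pi^k\le n^4$ with probability at least $1-n^{-4}$. This event does not involve $S$. On it, Jensen's inequality gives

$$\int\Xi\,d\tilde\nu^k\le k\log(2n)+4\ell$$

for every $S$. The two estimates above now yield (2.6.4).

Apply (2.6.4) to both choices of $\zeta_s$ and to all powers of two $t\le u$ in $[n^{-2},1]$. If $u>16q$, then $u>16/n$. The second choice with $t=u/2$, together with (2.6.3) and $\delta^2\le\varepsilon$, gives

$$(2.6.5)\qquad \#\{s\in I:u/2<r(Y_s)\le u\}\le\frac{C\varepsilon\ell^2}{\delta^2u}\qquad(u>16q).$$

So the second term in (2.6.2) is at most $C\varepsilon\ell^3$.

Divide the nonzero terms of the first sum into classes according to

$$\delta t<|F_s(Y_s)|\le2\delta t,\qquad u/2<r(Y_s)\le u.$$

Since $|F_s|\le\delta r$, we have $\lambda/(2\delta)<t\le u$, and there are $O(\ell^2)$ classes. By (2.6.1) and (2.6.4), a class has at most

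$$\frac{C\varepsilon}{m\delta^2t^2}+\frac{C\ell^2u}{t^2}$$

members. If $u\le16q$, its contribution is at most $C\varepsilon\ell^2/(m\lambda)=C\ell^{-6}$.

If $u>16q$, we may replace $\ell^2u/t^2$ by its geometric mean with the bound (2.6.5), which is $C\varepsilon^{1/2}\ell^2/(\delta t)$. The contribution is then at most $C\varepsilon/(m\lambda)+C\varepsilon^{1/2}\ell^2\le C\ell^{-5}$. Summing over the classes proves (2.6.2).

## 3. Lower bounds.

We first treat the general testing problem. We condition on the states at the ends of the passes, as in Braverman et al. [1]. We then set aside the few observations about which these states say much. This step is akin to the presampling of Unruh [18].

**THEOREM 3.1.** *In the setting of (G1)–(G3), let $\mathcal A$ be an event determined by the output of an $(M,J)$-procedure with $JM\le m$. Then*

$$(3.1.1)\qquad 2P^n(\mathcal A^c)+\int P_\theta^n(\mathcal A)\,d\pi\ge1-C/\ell .$$

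PROOF. By conditioning on the seed, we may assume that the procedure is deterministic. Below, $\Pr$ and $\mathbb E$ refer to $P^n$.

*Step 1. Reduction to a Markov chain.* Let $Z=(W^1_n,\dots,W^J_n)$ and $\mathcal G_s=\sigma(Z,X_1,\dots,X_s)$. Since $Z$ supplies the initial state of every pass, the passes can be run side by side. Thus $\bar U_s=(Z,W_s^1,\dots,W_s^J)$ is $\mathcal G_s$-measurable and is a function of $\bar U_{s-1}$ and $X_s$.

The event $Z=z$ occurs exactly when the passes, started as $z$ prescribes, end as $z$ prescribes. Given $X_1,\dots,X_s$, this is a condition on $X_{s+1},\dots,X_n$ which involves only $z$ and the $J$ states at time $s$. Hence the conditional law of $(X_{s+1},\dots,X_n)$ given $\mathcal G_s$ is a function of $\bar U_s$.

Let $\kappa_s$ be the conditional density of $X_s$ given $\mathcal G_{s-1}$, with respect to $P$. By the chain rule for mutual information, $\sum_s\mathbb EP(\kappa_s\log\kappa_s)$ is the entropy of $Z$, which is at most $m$. For $\kappa\ge0$ we have

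$$(\kappa1\{\kappa\le2\}-1)^2+\kappa1\{\kappa>2\}\le C(\kappa\log\kappa-\kappa+1).$$

Therefore

$$(3.1.2)\qquad \sum_s\mathbb EP\big((\kappa_s1\{\kappa_s\le2\}-1)^2\big)+\sum_s\Pr(\kappa_s(X_s)>2)\le Cm .$$

Call $s$ *marked* if $\kappa_s(X_s)>2$, and let $\mathcal T$ be the set of marked times. Then $\Pr(|\mathcal T|>m\ell)\le C/\ell$. Put $Y_s=*$ if $s$ is marked, and $Y_s=X_s$ otherwise. This sequence satisfies the assumption of Lemma 2.6.

Let $U_s$ consist of $\bar U_s$, the list of the marked observations up to time $s$ cut off after $\lfloor m\ell\rfloor$ entries, and a flag showing whether the list has overflowed. Then $U_s$ takes at most $\exp(Cm\ell^3)$ values. Both $U_s$ and $Y_s$ are functions of $(U_{s-1},X_s)$. Furthermore,

$$(3.1.3)\qquad \mathcal G_s\text{ and }(X_{s+1},\dots,X_n)\text{ are conditionally independent given }U_s .$$

In particular, $(U_s)$ is a Markov chain.

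Let $d_s(\theta)=\mathbb E[g_\theta(Y_s)\mid\mathcal G_{s-1}]$. Since $P(g_\theta)=0$, we have $d_s(\theta)=P\big(g_\theta(\kappa_s1\{\kappa_s\le2\}-1)\big)$. By (G2), (3.1.2) and the Schwarz inequality,

$$(3.1.4)\qquad \int\sum_s\mathbb E|d_s(\theta)|\,d\pi\le C\varepsilon^{1/2}.$$

*Step 2. The unmarked observations.* For each $\theta$ define $D_0=1$ and

$$D_s=\min\big\{2,\ \mathbb E[D_{s-1}(1+g_\theta(Y_s))\mid U_s]\big\}.$$

By (3.1.3) and induction,

$$(3.1.5)\qquad 0\le D_t\le\mathbb E\Big[\prod_{s\le t}(1+g_\theta(Y_s))\,\Big|\,U_t\Big].$$

We shall apply Lemma 2.5 with $\xi_s=\mathbb E[D_{s-1}g_\theta(Y_s)\mid U_s]$ and $\eta=\ell^{-2}$. Fix a dyadic interval $I$ with last point $e$, and put

$$\Sigma_I(\theta)=\sum_{s\in I}D_{s-1}(g_\theta(Y_s)-d_s(\theta)).$$

By (3.1.3),

$$(3.1.6)\qquad A_I\le\mathbb E[\Sigma_I\mid U_e]+2\,\mathbb E\Big[\sum_{s\in I}|d_s|\,\Big|\,U_e\Big].$$

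The random set $S(U_e)=\{\theta:\mathbb E[\Sigma_I(\theta)\mid U_e]>\eta\}$ has at most $\exp(Cm\ell^3)$ possible values. Let $S$ be one of them, and use Lemma 2.6 with $c_s=D_{s-1}/2$. Then

$$\int\Sigma_I\,d\nu_S=2\sum_{s\in I}\big(F_s(Y_s)-\mathbb E[F_s(Y_s)\mid\mathcal G_{s-1}]\big).$$

Split $F_s$ into $F_s1\{|F_s|>\lambda\}$ and $F_s1\{|F_s|\le\lambda\}$. On the event (2.6.2), the first part contributes at most $C\ell^{-3}+C\varepsilon/(m\lambda)\le C\ell^{-3}$. Here (2.6.1) bounds the conditional expectations.

The second part gives a martingale with increments bounded by $2\lambda$ and total conditional variance at most $2\varepsilon/m$. Since $e^y\le1+y+y^2$ for $|y|\le1$, its final value exceeds $\varepsilon/(m\lambda)+2\lambda t$ with probability at most $e^{-t}$. We take $t=Cm\ell^3$ and sum over the possible values of $S$.

It follows that, with probability at least $1-2n^{-3}$, every such $S$ satisfies $\int\Sigma_I\,d\nu_S\le C\ell^{-3}\le\eta$. This means that $\int_S(\Sigma_I-\eta)\,d\pi\le\eta|I|/n$. Since $|\Sigma_I|\le4n$, we obtain

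$$\int\mathbb E\big(\mathbb E[\Sigma_I\mid U_e]-\eta\big)_+d\pi=\mathbb E\int_{S(U_e)}(\Sigma_I-\eta)\,d\pi\le\frac{\eta|I|}{n}+\frac8{n^2}.$$

There are at most $2n$ dyadic intervals, and each time belongs to at most $1+\log_2n$ of them. Hence (2.5.1), (3.1.4) and (3.1.6) give

$$(3.1.7)\qquad \int\mathbb ED_n\,d\pi\ge1-C/\ell .$$

*Step 3. The marked observations.* Let $S$ now be the random set of those $\theta$ for which $\prod_{s\in\mathcal T}(1+g_\theta(X_s))<e^{-1/\ell}$. Apply Lemma 2.6 to the sequence $X_s$ itself, with its natural filtration, $c_s=1$ and $I=\{1,\dots,n\}$.

We have $\log(1+g_\theta)\ge g_\theta-\delta^21_{B_\theta}$. If $|\mathcal T|\le m\ell$ and (2.6.2) holds, integration with respect to $\nu_S$ gives

$$\frac{\pi(S)}{2\ell}\le\sum_{s\in\mathcal T}\big(|F_s(X_s)|+\delta^2r(X_s)\big)\le m\ell(\lambda+16\delta^2q)+C\ell^{-3}\le C\ell^{-3}.$$

So the event $\mathcal B_\theta=\{|\mathcal T|\le m\ell,\ \theta\notin S\}$ satisfies $\int\Pr(\mathcal B_\theta^c)\,d\pi\le C/\ell$.

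Both $\mathcal A$ and $\mathcal B_\theta$ are determined by $U_n$. Splitting the likelihood ratio into its marked and unmarked factors and using (3.1.5), we get

$$P^n_\theta(\mathcal A)\ge e^{-1/\ell}\,\mathbb E[D_n1_{\mathcal A\cap\mathcal B_\theta}]\ge e^{-1/\ell}\big(\mathbb ED_n-2\Pr(\mathcal A^c)-2\Pr(\mathcal B_\theta^c)\big).$$

Integration over $\theta$ and (3.1.7) prove the theorem.

We turn to densities. Let $n^{-1}\le\delta\le\ell^{-8}$, and use the notation (2.0.1).

Fix smooth functions $\psi,\chi$ supported in $[-2,2]$. We require that $|\psi|\le1$, that $\psi(0)>0$, and that the moments of $\psi$ of orders $0,\dots,p-1$ vanish. We also require that $0\le\chi\le1$ and that $\chi=1$ on $[-1,1]$. For $r\ge w_1$ put

$$G_r(z)=\delta\,\psi(z_1/w_1)\prod_{i=2}^p\chi\Big(\frac{z_i}{\min(w_i,r)}\Big),\qquad G=G_\infty .$$

Note that $G_r(z)=G(z)$ if $|z|\le r$.

The parameter $\theta$ is a $p\times p$ matrix. Under $\pi$, the entries of $\theta-I$ are independent and uniform on $[-1/(2p),1/(2p)]$, so that $\|\theta-I\|\le1/2$. Put

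$$g^*_\theta(y)=G(\theta y)-G_\rho(\theta y),\qquad B^*_\theta=\{y:|(\theta y)_i|\le3w_i\text{ for all }i\}.$$

Then $\int g_\theta^*=0$, $|g^*_\theta|\le\delta$ and $B^*_\theta\subset[-1,1]^p$. The next two lemmas will supply (G2) and (G3).

LEMMA 3.2. *For every real $\zeta\in L^2(R^p)$,*

$$\int\Big(\int g_\theta^*\zeta\,dy\Big)^2d\pi\le C\ell\,\delta^2V(\rho)(w_1/\rho)^{p-1}\|\zeta\|_2^2 .$$

PROOF. The function $g_\theta^*$ vanishes for $|y|<\rho/2$. The rest of the cube can be divided into $O(\ell)$ sets, on each of which $r\le|y|<2r$ and $|y_j|\ge r/\sqrt p$ for a fixed $r\ge\rho/2$ and a fixed $j$. By the Schwarz inequality, it suffices to prove the bound without the factor $\ell$ for $\zeta$ supported in one such set.

On this set $g^*_\theta(y)=\Gamma(\theta y)$, where $\Gamma=G_{4r}-G_\rho$. The function $\Gamma$ is $\delta\psi(z_1/w_1)$ times a function of $z_2,\dots,z_p$. The latter is bounded by one and has support of volume at most $CV(4r)/w_1$. The vanishing moments of $\psi$ give

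$$(3.2.1)\qquad \int|\hat\Gamma(\xi)|^2|\xi_1|^{1-p}d\xi\le C\delta^2w_1^{p-1}V(4r).$$

Let $s=y_j$, and let $y'$ denote the other coordinates. Write $\theta y=\theta'y'+sb$, where $b$ is the $j$-th column of $\theta$. Let $\zeta_s$ be the section of $\zeta$ at $y_j=s$, and put $I_s=\int\Gamma(\theta'y'+sb)\zeta_s(y')\,dy'$. The vector $b$ has a bounded density and is independent of $\theta'$. So Plancherel's theorem in the variable $b$ gives

$$\mathbb E_\pi[I_s^2\mid\theta']\le C|s|^{-p}\int|\hat\Gamma(\xi)|^2\,|\hat\zeta_s(\theta'^T\xi)|^2d\xi .$$

The $p-1$ coordinates of $\theta'^T\xi$ are independent, with densities at most $p/|\xi_1|$. Hence

$$\mathbb E_\pi|\hat\zeta_s(\theta'^T\xi)|^2\le C|\xi_1|^{1-p}\|\zeta_s\|_2^2.$$

By (3.2.1) and the Schwarz inequality in $s$,

$$\mathbb E_\pi\Big(\int I_s\,ds\Big)^2\le C\delta^2(w_1/r)^{p-1}V(4r)\|\zeta\|_2^2 .$$

Since $V(t)/t^{p-1}$ is nonincreasing for $t\ge w_1$, the lemma follows.

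The proof of the following lemma contains a weak form, for thickened planes, of the section inequality of Busemann and Straus [2]. For determinant bounds of the kind used in it, see Gressman [8]. Here $|E|$ denotes Lebesgue measure.

LEMMA 3.3. *Suppose that $\rho<w_p$. Let $E$ be a bounded Borel set, and put $v_\theta=|E\cap B_\theta^*|$ and $v_0=|E|V(\rho)/(2\rho^p)$. Then*

$$\int v_\theta1\{v_\theta\ge v_0\}\,d\pi\le CV(\rho).$$

PROOF. Choose $k\in\{1,\dots,p-1\}$ with $w_k\le\rho<w_{k+1}$. Put $d=p-k$, $Q=w_1\cdots w_k$ and $V=V(\rho)=Q\rho^d$.

Fix $\theta$ with $v_\theta\ge v>0$. Draw $y_0,\dots,y_d$ independently and uniformly from $E\cap B^*_\theta$. Let $z_j\in R^d$ consist of the last $d$ coordinates of $\theta y_j$. Its density is at most $CQ/v$.

Among the $z_j$, choose $d$ with the largest absolute determinant. By Cramer's rule, the remaining vector is a combination of these with coefficients in $[-1,1]$. It thus lies in a set whose volume is $2^d$ times that determinant. A union bound over the choice of the remaining vector shows that, for small $c$, all $d+1$ absolute determinants are below $cv/Q$ with probability at most $1/2$.

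By symmetry, $|\det(z_1,\dots,z_d)|\ge cv/Q$ with probability at least $1/(2d+2)$. Since $\|\theta\|\le3/2$, the $d$-dimensional volume $\omega$ spanned by $y_1,\dots,y_d$ is then also at least $cv/Q$.

On the other hand, fix $y_1,\dots,y_d$. The $i$-th row of $\theta$ has a bounded density of bounded support. It therefore satisfies $|(\theta y_j)_i|\le3w_i$ for all $j$ with probability at most $Cw_i^d/\omega$. The rows are independent, and the first $k$ of them give

$$\pi(y_1,\dots,y_d\in B_\theta^*)\le CQ^d\omega^{-k}.$$

Integrating over the points of $E^d$ with $\omega\ge cv/Q$, we obtain

$$c\,v^d\,\pi(v_\theta\ge v)\le C|E|^dQ^d(Q/v)^k .$$

Since $|E|^dQ^p=(2v_0)^dV^k$, this says that $\pi(v_\theta\ge v)\le CV^kv_0^dv^{-p}$. With $v_1=\max(v_0,V)$, the integral in the lemma is at most

$$V+CV^kv_0^dv_1^{1-p}\le V+CV^kv_1^{1-k}\le CV .$$

**THEOREM 3.4.** *For all $\beta,L$ as in Definition 2.1, all large $n$ and all $M,J\ge1$,*

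$$R_n(M,J)\ge c\,\ell^{-8}\delta_n(JM).$$

PROOF. Put $m=JM$ and $\delta=\ell^{-8}\delta_n(m)$. By Lemma 2.3,

$$(3.4.1)\qquad n\delta^2V(\rho)\le\ell^{-16}.$$

Take a smooth density $f^*$ of compact support which is constant and positive near the origin. After a sufficiently large dilation, it equals a constant $c_0$ on $[-1,1]^p$ and belongs to $\mathcal F(\beta,L/2)$ with respect to every orthonormal basis. We may take $c_0$ as small as we please. Let

$$f_\theta(y)=f^*(y)(1+G(\theta y))=f^*(y)+c_0G(\theta y).$$

This is a density, and $f_\theta(0)-f^*(0)=c_0\psi(0)\delta$.

Let $e_1,\dots,e_p$ be obtained from the rows of $\theta$ by the Gram–Schmidt process. Then $(\theta e_j)_i=0$ for $i<j$. So the $k$-th derivative of $G(\theta\,\cdot)$ along $e_j$ is at most $C\delta w_j^{-k}$ for $k\le\bar\beta$. Using $k=r_j$ and $k=r_j+1$, together with $\delta=w_j^{\beta_j}$, we see that $f_\theta\in\mathcal F(\beta,L)$ when $c_0$ is small.

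Divide the cube into equal cubes with side of order $w_1n^{-2}$, and take its complement as one more cell. Let $\mathcal X$ be the set of cells, so that $|\mathcal X|\le n^C$. Let $P$ be the law of the cell under $f^*$. Let $g_\theta$ be the cell average of $g^*_\theta$, and let $B_\theta=\{g_\theta\ne0\}$. The cells of $B_\theta$ lie in $B^*_\theta$.

The squared Hellinger distance between $f_\theta$ and $\tilde f_\theta=f^*(1+g_\theta)$ is at most $C(\delta^2V(\rho)+n^{-4})$. By (3.4.1), the laws of the samples from these two densities are at total variation distance $O(\ell^{-8})$.

The conditional law of an observation given its cell is the same under $f^*$ and under every $\tilde f_\theta$. We put one independent draw from this law, for each time and each cell, into the seed. Under these densities, any $(M,J)$-procedure then becomes an $(M,J)$-procedure on $\mathcal X$.

If $\rho\ge w_p$, then $g_\theta=0$ and (3.1.1) is trivial. Otherwise $m<n$, and we check the three conditions.

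- (G1) is clear.
- (G2) follows from Lemma 3.2 and (3.4.1), because $(w_1/\rho)^{p-1}\le1/m$.
- (G3) follows from Lemma 3.3, applied to the part of $E$ in the cube, and from (3.4.1), because $V(\rho)/\rho^p\le nV(\rho)/m\le q$.

Thus (3.1.1) holds in either case. Apply it to

$$\mathcal A=\{|T-f^*(0)|<c_0\psi(0)\delta/2\}.$$

Under $f^*$ or under some $f_\theta$, the error of $T$ is then at least $c_0\psi(0)\delta/2$ with probability at least $1/4$. This proves the theorem.

REMARK. For $m=n$ the proof places no restriction on $T$. So $c\,\ell^{-8}\delta_n(n)$ is a lower bound for all estimators.

## 4. Attainment of the bound and the optimal exponent.

### 4.1. One pass.

We first show that the kernel estimators for all admissible bandwidth matrices can be carried along at once. As in the fast Gauss transform [7], we keep moments over cells. Our cells are long in the radial direction, which accounts for the exponent $p-1$ in (H1).

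LEMMA 4.1. *Let $m\ge1$. There is a one-pass procedure with at most $m\ell^{4p+5}$ bits which has the following property when $f\le L$. With probability at least $1-n^{-2}$, its final state determines $n^{-1}\sum_s\varphi_H(X_s)$ to within $1/n$, for all $H$ whose semi-axes are $m$-admissible and lie in $[1/n,n]$.*

PROOF. Write $\|y\|_H^2=y^TH^{-1}y$. Points with $\|y\|_H>\ell$ contribute at most $n^pe^{-\ell^2/2}$ and may be ignored. Discard the observations with $|X_s|>n^2$, and round the others to the lattice $n^{-p-3}\mathbb Z^p$. Since $|\nabla\varphi_H|\le Cn^{p+1}$, the error is $O(n^{-2})$.

For (H2), keep a list of the points with $|y|\le\ell(m/n)^{1/p}$, up to $m\ell^{p+2}$ of them. Their expected number is at most $Cm\ell^p$. So the list overflows with probability less than $n^{-2}$.

For (H1), do the following for each power of two $h\in[1/(2n),n]$. Cover the ball of radius $2\ell hm^{1/(p-1)}$ by the cell $\{|y|\le h\}$ and the cells

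$$\{y:\ 2^jh<|y|\le2^{j+1}h,\ y/|y|\in\Omega\}\qquad(j\ge0).$$

Here $\Omega$ runs through a partition of the sphere into $O(2^{j(p-1)})$ sets of diameter at most $2^{-j}$. This takes $O(m\ell^{p-1})$ cells.

For each cell, keep the sums over its points of all monomials of degree at most $2\lceil\ell^3\rceil$. There are $O(\ell^{3p})$ monomials, and each sum can be stored exactly in $O(\ell^4)$ bits. The total over all $h$ is $O(m\ell^{4p+4})$ bits.

Given $H$ satisfying (H1), use the $h$ with $h\le u_1<2h$. Outside the ball we have $\|y\|_H>\ell$. Ignore the cells on which this inequality holds throughout. On the central cell $\|y\|_H\le1$.

Any other remaining cell contains a point $y_0$ with $\|y_0\|_H\le\ell$. Each of its points $y$ lies within distance $2h$ of $(|y|/|y_0|)y_0$, so that $\|y\|_H\le2\ell+2$. On this range, the Taylor polynomial of $e^{-t}$ of degree $\lceil\ell^3\rceil$, taken at $t=\|y\|_H^2/2$, has error at most $2^{-\ell^3}$. Its sum over the points of the cell is determined by the stored sums. The lemma is proved.

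**THEOREM 4.2.** *For large $n$ and all $M\ge\ell^{4p+6}$,*

$$R_n(M,1)\le C\ell^{2p+5}\delta_n(M).$$

*The bound is attained by an estimator which depends on $\beta$ and $L$ only through the upper bound $\bar\beta$.*

PROOF. Put $m=\min(n,M\ell^{-4p-6})$. Let $\mathcal H$ be the set of matrices with $m$-admissible semi-axes such that $u_p\le1$ and $v(H)=u_1\cdots u_p\ge1/n$. In particular $u_1\ge1/n$.

Let $H,H'\in\mathcal H$, with $u_p(H)\ge u_p(H')$, say. For $1\le j,j'\le N$, the semi-axes of $jH+j'H'$ lie between $u_1(H)$ and $\sqrt{2N}\,u_p(H)$. They are therefore $(2N)^{p/2}m$-admissible, and so are those of $jH$. By Lemma 4.1, $M$ bits provide numbers $T_H$ and $T_{H,H'}=T_{H',H}$ within $C/n$ of

$$\frac1n\sum_sK_H(X_s)\qquad\text{and}\qquad\frac1n\sum_s(K_H*K_{H'})(X_s).$$

Put $\sigma(H)=\ell^2(nv(H))^{-1/2}$. With probability at least $1-2n^{-2}$, for all $H,H'\in\mathcal H$,

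$$(4.2.1)\qquad |T_H-K_H*f(0)|\le\sigma(H),\qquad|T_{H,H'}-K_H*K_{H'}*f(0)|\le\sigma(H').$$

Indeed, $K_{H'}$ and $K_H*K_{H'}$ have bounded $L^1$ norms and are bounded by $C/v(H')$. By Bernstein's inequality, a deviation of $\sigma(H')/2$ has probability at most $2e^{-c\ell^2}$. The kernels are $n^C$-Lipschitz in $(H,H')$ for the supremum norm. So a union bound over a net of polynomial size gives (4.2.1).

We select $H$ by the method of Goldenshluger and Lepski [6]. Let

$$\Delta(H)=\sup_{H'\in\mathcal H}\big(|T_{H,H'}-T_{H'}|-2\sigma(H')\big)_+,$$

and let $\hat H$ minimize $\Delta(H)+2\sigma(H)$ to within $1/n$. The estimator is $T_{\hat H}$, truncated to $[0,\ell]$. For every $H\in\mathcal H$, comparison with $T_{H,\hat H}$ gives

$$|T_{\hat H}-T_H|\le\Delta(H)+2\sigma(\hat H)+\Delta(\hat H)+2\sigma(H)\le2\Delta(H)+4\sigma(H)+1/n .$$

Under (4.2.1) we have $\Delta(H)\le2^N\|K_H*f-f\|_\infty$.

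Take $H$ with the axes of $f$ and the optimal semi-axes of Lemma 2.3. By Lemma 2.4, the error is at most $C\ell^2\delta_n(m)$. The exceptional event adds at most $2\ell^2n^{-2}$ to the mean square error. Finally $\delta_n(m)\le\ell^{2p+3}\delta_n(M)$ by Lemma 2.3, and the theorem follows.

### 4.2. Several passes in the plane.

For $p=2$, memory and passes can be exchanged for each other.

**THEOREM 4.3.** *Let $p=2$. For large $n$, all $M\ge\ell^{14}$ and all $J\ge1$,*

$$c\,\ell^{-8}\delta_n(JM)\le R_n(M,J)\le C\ell^{11}\delta_n(JM).$$

PROOF. The lower bound is Theorem 3.4. If $J\le\ell^4$, the upper bound follows from Theorem 4.2 and (2.3.1).

Let $J>\ell^4$ and $m=\min(n,JM\ell^{-6})$, and let $u_1,u_2$ be optimal for $\delta_n(m)$. Since $nu_1u_2\ge1$, (H2) implies (H1). So $u_2/u_1\le m$ in either case.

As candidates, take $\lceil m\rceil$ matrices with these semi-axes and equally spaced orientations. One of them, $H_*$, is within an angle $Cu_1/u_2$ of the axes of $f$, so Lemma 2.4 applies to it. Any one of the numbers $T_H$ and $T_{H,H'}$ can be computed directly, to within $1/n$, in one pass with $O(\ell)$ bits. We argue on the event (4.2.1).

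Put $\tau=\ell^3\delta_n(m)$. Say that $H'$ *refutes* $H$ if $|T_{H,H'}-T_{H'}|>\tau$. Then $H_*$ is never refuted, and $|T_{H_*}-f(0)|\le\tau$.

Given $t$, call $H$ *high* if $T_H>t+\tau$, and *low* if $T_H<t-\tau$. Of a high and a low candidate, at least one refutes the other.

Divide the candidates into $O(1+m\ell^2/M)$ groups of size at most $M\ell^{-2}$. Given two groups, we can in $O(\ell)$ passes refute either all high members of the first or all low members of the second. One pass identifies these two sets. In each further pass we distribute the larger set as evenly as possible among the members of the smaller, compute $T_{H,H'}$ for the resulting pairs, and delete the refuted candidates. Either half of the smaller set or a quarter of the larger is deleted. Hence one set is empty after $O(\ell)$ passes.

Now run one pointer through the groups for the high side and another for the low side. After each such match, advance the pointer of a side which has been emptied. When a pointer runs out, all candidates of that side have been refuted. We then know that $T_{H_*}\le t+\tau$, or that $T_{H_*}\ge t-\tau$.

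Bisection of $[0,\ell]$ in $O(\ell)$ steps therefore locates $f(0)$ to within $2\tau+1/n$. The procedure uses $O(M/\ell)$ bits, and the number of passes is

$$O\big(\ell^2(1+m\ell^2/M)\big)=O(J\ell^{-2}).$$

The exceptional event is treated as before, and $\tau\le\ell^6\delta_n(JM)$ by Lemma 2.3. This proves the theorem.

### 4.3. The optimal exponent.

Put $b_0=0$ and $b_k=\beta_1^{-1}+\dots+\beta_k^{-1}$. For $\mu\ge0$ define

$$\gamma(\mu)=\max\Big\{\min_{1\le k\le p}\frac{1+\mu(p-k)/(p-1)}{2+b_k+(p-k)/\beta_1},\ \ \min_{0\le k\le p}\frac{k+\mu(p-k)}{p(2+b_k)}\Big\}.$$

**COROLLARY 4.4.** *Let $M\ge\ell^{4p+6}$ and $JM=n^{\mu+o(1)}$. Suppose that $J=n^{o(1)}$ or that $p=2$. Then*

$$R_n(M,J)=n^{-\gamma(\mu)+o(1)} .$$

*The unrestricted exponent $1/(2+b_p)$ is reached if and only if*

$$\mu\ge\frac{\min\{(p-1)(\beta_1^{-1}-\beta_p^{-1}),\ \ 2+b_p-p\beta_p^{-1}\}}{2+b_p}.$$

*This threshold is positive exactly when $\beta_1<\beta_p$.*

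PROOF. We have $V(r)=\min_{0\le k\le p}\delta^{b_k}r^{p-k}$, and the term $k=0$ may be omitted when $r\ge w_1$. Insert each of the two expressions in the definition of $\rho$, and solve $n\delta^2V=1$. By Lemma 2.3, the smaller root is $\delta_n(n^\mu)$, and it equals $n^{-\gamma(\mu)}$. Theorems 3.4, 4.2 and 4.3 now give the first statement.

The unrestricted exponent is reached exactly when $\rho\ge w_p$ at $\delta=n^{-1/(2+b_p)}$. This is the stated condition on $\mu$. The last assertion follows from $b_p\ge p/\beta_p$.

We return to the recursion (F).

**COROLLARY 4.5.** *In (F), let $\frac12<a\le1$, $K=K_I$ and $h_n=n^{-1/(2\beta_1+p)}$, and start from $f_0=K$. Then the root mean square error is $O(n^{-\beta_1/(2\beta_1+p)})$, uniformly on $\mathcal F(\beta,L)$. If $JM$ is bounded by a power of $\log n$, no $(M,J)$-procedure improves this rate by more than a power of $\log n$.*

PROOF. Put $\gamma=\beta_1/(2\beta_1+p)=\gamma(0)$. The weights in $f_n$ sum to one. The weight of the $s$-th observation is $O(s^{a-1}n^{-a})$, and that of the initial value is $O(n^{-a})$; see [11, section 2]. By Lemma 2.4, the $s$-th term has bias $O(s^{-\gamma})$. Its variance is $O(s^{1-2\gamma})$. Since $\gamma<a$, summation gives the first statement.

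The second follows from Theorem 3.4, because $\delta_n(JM)\ge(JM)^{-1/2}n^{-\gamma}$ by (2.3.1).

EXAMPLE. For $p=2$ and $\beta=(1,2)$,

$$\gamma(\mu)=\min\{(1+\mu)/4,\ 2/7\}.$$

The exponent $2/7$ requires $JM\ge n^{1/7-o(1)}$, although only one number is being estimated.

For $p=3$ and $\beta=(\frac14,2,2)$,

$$\gamma(\mu)=\begin{cases}(1+\mu)/14,&0\le\mu\le2/5,\\(1+2\mu)/18,&2/5\le\mu\le11/14,\\1/7,&\mu\ge11/14.\end{cases}$$

In the first range the optimal one-pass estimator keeps running sums. In the second it keeps the observations nearest to $x$, and the exponent grows faster with the memory.

### References

[1] BRAVERMAN, M., GARG, S., LI, Q., WANG, S., WOODRUFF, D.P. and ZHANG, J., *A new information complexity measure for multi-pass streaming with applications*. Proc. STOC, 2024.

[2] BUSEMANN, H. and STRAUS, E.G., *Area and normality*. Pacific J. Math., 10 (1960), 35–72.

[3] DAGAN, Y. and SHAMIR, O., *Detecting correlations with little memory and communication*. Proc. COLT, 2018; arXiv:1803.01420.

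[4] DUDEJA, R. and HSU, D., *Statistical-computational trade-offs in tensor PCA and related problems via communication complexity*. Ann. Statist., 52 (2024), 131–156.

[5] GARG, S., HASTINGS, J., PABBARAJU, C. and SHARAN, V., *A unified approach to memory-sample tradeoffs for detecting planted structures*. arXiv:2603.00770.

[6] GOLDENSHLUGER, A. and LEPSKI, O., *Universal pointwise selection rule in multivariate function estimation*. Bernoulli, 14 (2008), 1150–1190.

[7] GREENGARD, L. and STRAIN, J., *The fast Gauss transform*. SIAM J. Sci. Statist. Comput., 12 (1991), 79–94.

[8] GRESSMAN, P.T., *On multilinear determinant functionals*. Proc. Amer. Math. Soc., 139 (2011), 2473–2484.

[9] HALL, P. and PATIL, P., *On the efficiency of on-line density estimators*. IEEE Trans. Inform. Theory, 40 (1994), 1504–1512.

[10] HAVIV, I. and REGEV, O., *The restricted isometry property of subsampled Fourier matrices*. Proc. SODA, 2016.

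[11] ISOGAI, E., *Strong consistency and optimality of a sequential density estimator*. Bull. Math. Statist., 19 (1980), 55–69.

[12] LEPSKI, O.V. and REBELLES, G., *Structural adaptation in the density model*. arXiv:2002.10850.

[13] MOKKADEM, A., PELLETIER, M. and SLAOUI, Y., *The stochastic approximation method for the estimation of a multivariate probability density*. J. Statist. Plann. Inference, 139 (2009), 2459–2478.

[14] QUAN, M. and LIN, Z., *Optimal one-pass nonparametric estimation under memory constraint*. arXiv:2208.08668.

[15] RAZ, R., *A time-space lower bound for a large class of learning problems*. Proc. FOCS, 2017.

[16] SERDYUKOVA, N., *Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation*. arXiv:2610.19208.

[17] SHAMIR, O., *Fundamental limits of online and distributed algorithms for statistical learning and estimation*. Proc. NIPS, 2014.

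[18] UNRUH, D., *Random oracles and auxiliary input*. Proc. CRYPTO, 2007.

[19] WOLVERTON, C.T. and WAGNER, T.J., *Asymptotically optimal discriminant functions for pattern classification*. IEEE Trans. Inform. Theory, 15 (1969), 258–265.

[20] YAMATO, H., *Sequential estimation of a continuous probability density function and mode*. Bull. Math. Statist., 14 (1971), 1–12.
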